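\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Id}{\mathit{Id}}
\DeclareMathOperator{\sgn}{sgn}

\title[A short proof that New Q-Newton's method avoids saddle points]
{A short and elementary proof that New Q-Newton's method avoids saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
New Q-Newton's method, due to Truong, To, Nguyen, Nguyen, Nguyen and Helmy, is the iteration $x_{n+1}=x_n-|A_n|^{-1}\nabla f(x_n)$, where $A_n$ is a shifted Hessian of a $C^3$ function $f$. Their main theorem says that, for random hyperparameters and a random initial point, the iteration does not converge to a saddle point, and that it keeps the quadratic rate of Newton's method at non-degenerate minima.

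We prove the whole theorem with no invariant manifold theorem and no resolvent calculus. The key is the identity $2H-L^THL=2|H|$, where $H$ is the Hessian at a non-degenerate critical point and $L$ is the derivative of the iteration there. The proof also shows that only one hyperparameter has to be generic, and that it only has to avoid a countable set.
\end{abstract}

\maketitle

\section{Introduction}

Anyone who minimises a non-convex function by iteration wants the iterates to approach a local minimum, and to do so quickly. Newton's method is quick, but every non-degenerate critical point attracts it, whatever its type. New Q-Newton's method \cite{source}, recalled in Algorithm \ref{Alg}, repairs this in two moves. It shifts the Hessian to make it invertible, and it reverses the Newton step in the directions of negative curvature. The purpose of this paper is to give a simpler proof of the main theorem about this method, \cite[Theorem 1.1]{source}.

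We keep the terminology of \cite{source}. A sequence $x_n\to x_\infty$ has rate \emph{at least linear} if $\|x_{n+1}-x_\infty\|=O(\|x_n-x_\infty\|)$, and \emph{quadratic} rate if $\|x_{n+1}-x_\infty\|=O(\|x_n-x_\infty\|^2)$. A critical point is \emph{non-degenerate} if its Hessian is invertible, and is a \emph{saddle point} if in addition the Hessian has eigenvalues of both signs. A set of Lebesgue measure $0$ is called \emph{null}.

\begin{theorem}\label{TheoremMain}
Let $f:\R^m\to\R$ be of class $C^3$ and let $\alpha>0$. There is a countable set $E\subset\R$, depending only on $f$ and $\alpha$, with the following property. Run Algorithm \ref{Alg} with distinct hyperparameters $\delta_0,\ldots,\delta_m$, and suppose that the iterates $x_n$ have a limit $x_\infty$.

1) The limit satisfies $\nabla f(x_\infty)=0$.

2) If $\delta_0\notin E$, there is a null set $\mathcal{A}\subset\R^m$, independent of $x_0$, such that for $x_0\notin\mathcal{A}$ the limit is neither a saddle point nor a non-degenerate local maximum.

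3) If $\delta_0\notin E$, $x_0\notin\mathcal{A}$ and $x_\infty$ is non-degenerate, then $x_\infty$ is a local minimum and the rate is quadratic.

4) For any $\delta_0$ and $x_0$, if $x_\infty$ is non-degenerate then the rate is at least linear.

5) Every non-degenerate local minimum $p$ of $f$ has a neighbourhood such that the iterates started at any point of it converge to $p$.
\end{theorem}

In \cite{source}, parts 2) and 3) are stated for random $\delta_0,\ldots,\delta_m$, meaning that all of them avoid a certain null subset of $\R$. Countable sets are null, so Theorem \ref{TheoremMain} contains that statement. Parts 1) and 3) immediately give the corollary drawn there.

\begin{corollary}
Suppose that $f$ is $C^3$ and has only non-degenerate critical points, and that $\delta_0\notin E$. For almost every $x_0$, if the iterates converge, then they converge quadratically to a local minimum.
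\end{corollary}

{\bf What is new in this paper:} The difficulty of the theorem is in part 2). The proof in \cite{source} has three steps, and we treat them as follows.

(a) {\it Smoothness of the iteration near a saddle point.} In \cite{source} this comes from contour integrals of the resolvent \cite{kato}. We read it off from $|A|=\sqrt{A^2}$ (Lemma \ref{LemmaAbs}).

(b) {\it The points whose orbits stay near a saddle point form a null set.} In \cite{source} this comes from the centre-stable manifold theorem \cite{shub}, the one deep result in that proof. Our main simplification is to remove it. A matrix identity shows that the set in question meets each line in a direction of negative curvature at most once, and Fubini's theorem applies (Lemma \ref{LemmaTrapped}). No manifold is constructed and no fixed point problem is solved.

(c) {\it Preimages of null sets are null.} This is sketched in \cite{source}, with details deferred to \cite{truong-riem}. We keep the idea of those papers, which is to regard the step as a rational function of $\delta$ and let $\delta\to\infty$. The step is only piecewise rational, because eigenvalues change sign as $\delta$ varies. Freezing the signs gives maps that are rational in $\delta$ on the whole line, and then one differentiation and a counting argument suffice (Lemma \ref{LemmaPreimage}).

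Beyond calculus, the resulting proof uses only the spectral theorem for symmetric matrices, the inverse function theorem, and basic Lebesgue theory.

{\bf Where the choice of hyperparameters matters:} The condition $\delta_0\notin E$ enters only in step (c), and it cannot be dropped (Remark \ref{RemarkSharp}). The numbers $\delta_1,\ldots,\delta_m$ serve only to define the iteration at every point.

In the algorithm, $pr_{A,+}$ and $pr_{A,-}$ denote the orthogonal projections onto the sums of the eigenspaces of $A$ with positive and with negative eigenvalues. The index $j$ exists because the Hessian has at most $m$ eigenvalues.

\medskip
\begin{algorithm}[H]
\SetAlgoLined
Given: distinct real numbers $\delta_0,\ldots,\delta_m$, a number $\alpha>0$, and $x_0\in\R^m$\;
\For{$n=0,1,2,\ldots$}{
\eIf{$\nabla f(x_n)=0$}{$x_{n+1}:=x_n$\;}{
$A_n:=\nabla^2f(x_n)+\delta_j\|\nabla f(x_n)\|^{1+\alpha}\Id$, for the least $j$ making this matrix invertible\;
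$v_n:=A_n^{-1}\nabla f(x_n)$\;
$x_{n+1}:=x_n-\big(pr_{A_n,+}(v_n)-pr_{A_n,-}(v_n)\big)$\;}}
\caption{New Q-Newton's method \cite{source}}\label{Alg}
\end{algorithm}
\medskip

Section \ref{SectionLiterature} reviews earlier work and says what we take from it. Section \ref{SectionProof} contains the complete proof of Theorem \ref{TheoremMain}. Section \ref{SectionComplements} gives some complements, which that proof does not need, and our conclusions.

\section{Overview of related literature}\label{SectionLiterature}

\subsection{Brief review of methods using the absolute value of the Hessian}
Replacing the eigenvalues of the Hessian by their absolute values is an old heuristic, popularised as saddle-free Newton in \cite{dauphin}. Paternain, Mokhtari and Ribeiro \cite{paternain} analysed a truncated version with added noise, and Simpson and Becker \cite{simpson-becker} a regularised version with added steps of negative curvature. The expression $\sqrt{A^2}$ for the absolute value is used in this setting in \cite{arjovsky, simpson-becker}. New Q-Newton's method adds nothing to the iterates, so its avoidance of saddle points is a statement about almost every orbit of a single map. Truong extended the method to Riemannian manifolds \cite{truong-riem} and combined it with a line search \cite{truong-back, truong-back2}. The proof of avoidance in \cite{truong-back} reduces to that of \cite{source, truong-riem}.

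\subsection{Brief review of proofs of avoidance of saddle points}
The standard scheme, see Lee et al.\ \cite{lee} and the references there, is to obtain a null set near each saddle point from the centre-stable manifold theorem, and then to pull it back by the iteration. Mu\c{s}at and Boumal \cite{musat-boumal} give a streamlined form of it. For the local step they use \cite[Theorem 5.1]{hps}, which allows a singular derivative at the fixed point, as happens here. For the pull-back they use the fact that a $C^1$ map with almost everywhere invertible derivative has null preimages of null sets \cite{ponomarev}, and they verify its hypothesis for almost every step size of gradient descent. Recent extensions construct the local null set by a graph transform \cite{musat-boumal2} or by the Lyapunov--Perron method \cite{qiu}. We keep the two-step scheme. We know of no earlier proof of Theorem \ref{TheoremMain} that does without an invariant manifold theorem.

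Following the difference of two orbits by means of an indefinite quadratic form is a classical device of hyperbolic dynamics. It is one way of expressing a cone condition, see Lewowicz \cite{lewowicz} and Zgliczy\'nski \cite{zgliczynski}. Our observation is that this device alone settles the local step, and that for New Q-Newton's method the Hessian itself is a suitable form.

\section{The new proof: four lemmas and the main theorem}\label{SectionProof}

\subsection{The method as a dynamical system}
We start with some linear algebra. For an invertible symmetric matrix $A$, put
\[
\sgn A=pr_{A,+}-pr_{A,-},\qquad |A|=A\,\sgn A .
\]
These matrices arise from $A$ by replacing each eigenvalue by its sign and by its absolute value, respectively. In particular $|A|$ is the positive definite square root of $A^2$.

\begin{lemma}\label{LemmaAbs}
The maps $A\mapsto|A|$ and $A\mapsto\sgn A$ are smooth on the set of invertible symmetric matrices.
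\end{lemma}

\begin{proof}
The map $X\mapsto X^2$ is a smooth bijection of the open cone of positive definite matrices onto itself. In an orthonormal eigenbasis of $X$, with eigenvalues $\lambda_i$, its derivative $Y\mapsto XY+YX$ multiplies the entry $Y_{ij}$ by $\lambda_i+\lambda_j>0$. By the inverse function theorem the square root is smooth. Hence so are $|A|=\sqrt{A^2}$ and $\sgn A=A^{-1}|A|$.
\end{proof}

Write $g=\nabla f$ and, for $t\in\R$,
\[
A_t(x)=\nabla^2f(x)+t\,\|g(x)\|^{1+\alpha}\Id .
\]
This is $C^1$ in $x$, since $f$ is $C^3$ and $v\mapsto\|v\|^{1+\alpha}$ is $C^1$. Algorithm \ref{Alg} reads $x_{n+1}=F(x_n)$, where $F(x)=x$ if $g(x)=0$, and otherwise
\begin{equation}\label{EqF}
F(x)=x-|A|^{-1}g(x)=x-A^{-1}(\sgn A)\,g(x),
\end{equation}
with $A$ the first invertible matrix among $A_{\delta_0}(x),\ldots,A_{\delta_m}(x)$.

The following linearisation is the one found in \cite{source}.

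\begin{lemma}\label{LemmaTaylor}
Let $p$ be a non-degenerate critical point, $H=\nabla^2f(p)$ and $L=\Id-\sgn H=2\,pr_{H,-}$. Then $F$ is $C^1$ near $p$, and
\begin{equation}\label{EqTaylor}
F(x)-p=L(x-p)+O(\|x-p\|^2).
\end{equation}
\end{lemma}

\begin{proof}
Since $A_{\delta_0}(p)=H$ is invertible, near $p$ we have $F(x)=x-|A_{\delta_0}(x)|^{-1}g(x)$. By Lemma \ref{LemmaAbs} the matrix $|A_{\delta_0}(x)|^{-1}$ is $C^1$ in $x$, so it equals $|H|^{-1}+O(\|x-p\|)$. Now multiply by $g(x)=H(x-p)+O(\|x-p\|^2)$.
\end{proof}

\subsection{Orbits which stay near a saddle point}

\begin{lemma}\label{LemmaTrapped}
Let $p$ be a non-degenerate critical point whose Hessian $H$ has a negative eigenvalue. For a small closed ball $B$ centred at $p$, the set
\[
W_p=\{x:\ F^n(x)\in B\ \text{for all } n\ge0\}
\]
is null.
\end{lemma}

\begin{proof}
The matrix $L=DF(p)$ is $0$ on the positive eigenspaces of $H$ and $2$ on the negative ones. Therefore
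\begin{equation}\label{EqKey}
2H-L^THL=2|H| .
\end{equation}
The right side is positive definite, so there is $\epsilon>0$ such that $2H-M^THM$ is positive definite whenever $\|M-L\|\le\epsilon$. Choose $B$ so that $F$ is $C^1$ with $\|DF-L\|\le\epsilon$ on $B$. For $x,y\in B$ we have $F(x)-F(y)=M(x-y)$, where $M$ is the average of $DF$ over the segment from $y$ to $x$. With $q(v)=\langle Hv,v\rangle$, this gives
\begin{equation}\label{EqDoubling}
q\big(F(x)-F(y)\big)\le2\,q(x-y)\qquad(x,y\in B).
\end{equation}

If $x,y\in W_p$, then $q(F^n(x)-F^n(y))\le2^nq(x-y)$ for all $n$. The left side is bounded, so $q(x-y)\ge0$. Fix a vector $e$ with $q(e)<0$. Then every line parallel to $e$ meets $W_p$ at most once. The set $W_p$ is closed, because $F$ is continuous on the closed ball $B$. By Fubini's theorem it is null.
\end{proof}

\subsection{Preimages of null sets}

\begin{lemma}\label{LemmaPreimage}
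There is a countable set $E\subset\R$, depending only on $f$ and $\alpha$, such that if $\delta_0\notin E$ then $F^{-1}(N)$ is null for every null set $N$.
\end{lemma}

\begin{proof}
We freeze the sign in \eqref{EqF} at a rational value of the parameter. For $r\in\Q$, let $U_r$ be the open set where $g\ne0$ and $A_r$ is invertible. By Lemma \ref{LemmaAbs}, the vector field $b_r=(\sgn A_r)\,g$ is $C^1$ on $U_r$. For $t\in\R$ put
\[
G_{r,t}(x)=x-A_t(x)^{-1}b_r(x).
\]
Let $V_{r,t}$ be the open subset of $U_r$ where both $A_t$ and $DG_{r,t}$ are invertible, and let $Z_{r,t}=U_r\setminus V_{r,t}$.

{\bf Step 1:} {\it For fixed $r$, a point $x\in U_r$ lies in $Z_{r,t}$ for only finitely many $t$.} Since $g(x)\neq0$, the matrix $A_t(x)^{-1}$ exists for all but at most $m$ values of $t$, is rational in $t$, and is $O(1/t)$ as $t\to\infty$. The $i$-th column of $DG_{r,t}$ is
\[
e_i-A_t^{-1}\,\partial_ib_r+A_t^{-1}(\partial_iA_t)A_t^{-1}b_r ,
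\]
where $e_i$ is the $i$-th coordinate vector, $b_r$ does not depend on $t$, and $\partial_iA_t$ is affine in $t$. At the point $x$, this column is thus rational in $t$ and tends to $e_i$. So $\det DG_{r,t}(x)$ is a rational function of $t$ with limit $1$, and has finitely many zeros.

{\bf Step 2:} {\it The set $E=\{t:\ Z_{r,t}\text{ is not null for some }r\in\Q\}$ is countable.} Fix $r$ and an integer $k\geq 1$, and let $B_k$ be the ball $\{\|x\|\le k\}$. Along any sequence of distinct values of $t$, the measure of $Z_{r,t}\cap B_k$ tends to $0$, by Step 1 and dominated convergence. So this measure exceeds $1/k$ for only finitely many $t$. The union of these finite sets over all $r$ and $k$ is $E$.

{\bf Step 3:} {\it Conclusion.} Let $t=\delta_0\notin E$, so that $Z=\bigcup_rZ_{r,t}$ is null. Take $x\notin Z$ with $g(x)\ne0$. For all but at most $m$ rationals $r$ we have $x\in U_r$, and hence $x\in V_{r,t}$. In particular $A_t(x)$ is invertible, so it is the matrix used in \eqref{EqF}. For $r$ close to $t$, the matrices $A_r(x)$ and $A_t(x)$ differ by a small multiple of $\Id$, so they have the same sign, and $F(x)=G_{r,t}(x)$. Since $F$ fixes the points where $g=0$, we obtain
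\[
F^{-1}(N)\subset N\cup Z\cup\bigcup_{r\in\Q}\{x\in V_{r,t}:\ G_{r,t}(x)\in N\}.
\]
By the inverse function theorem, $V_{r,t}$ is covered by countably many open sets on each of which $G_{r,t}$ has a $C^1$ inverse. These inverses are locally Lipschitz, so they carry null sets to null sets. Hence the right side is null.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{TheoremMain}]
Let $E$ be the set given by Lemma \ref{LemmaPreimage}.

1) By \eqref{EqF}, $\|g(x_n)\|\le\max_j\|A_{\delta_j}(x_n)\|\cdot\|x_{n+1}-x_n\|$. As $x_n$ converges, the first factor is bounded and the second tends to $0$.

2) Let $P$ be the set of non-degenerate critical points whose Hessian has a negative eigenvalue. These are isolated zeros of $g$, so $P$ is countable. By Lemmas \ref{LemmaTrapped} and \ref{LemmaPreimage}, the set
\[
\mathcal{A}=\bigcup_{p\in P}\ \bigcup_{n\ge0}(F^n)^{-1}(W_p)
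\]
is null. If $x_n\to p\in P$, then $x_n\in W_p$ for large $n$, and so $x_0\in\mathcal{A}$.

3) By 1) and 2), $x_\infty$ is a critical point with positive definite Hessian, hence a local minimum. In \eqref{EqTaylor} we then have $L=0$, which is the quadratic rate.

4) By 1), formula \eqref{EqTaylor} applies at $p=x_\infty$. It gives $\|x_{n+1}-p\|=O(\|x_n-p\|)$.

5) Here $L=0$, so \eqref{EqTaylor} gives $\|F(x)-p\|\le\frac12\|x-p\|$ on a small ball centred at $p$.
\end{proof}

\section{Some complements and Conclusions}\label{SectionComplements}

\subsection{Some complements}
The rate in part 4), as defined in \cite{source}, does not assert a contraction factor smaller than $1$. A few more lines give much more than such a factor.

\begin{proposition}
In part 4) of Theorem \ref{TheoremMain} the rate is quadratic, even when $x_\infty$ is a saddle point.
\end{proposition}

\begin{proof}
Assume $x_\infty=0$. Since $L^2=2L$, formula \eqref{EqTaylor} gives $F(F(x))=2F(x)+O(\|x\|^2)$. So there is $C$ with $2\|x_{k+1}\|\le\|x_{k+2}\|+C\|x_k\|^2$ for large $k$. Put $s_n=\sup_{k\ge n}\|x_k\|$, which decreases to $0$. Taking the supremum over $k\ge n$ gives $2s_{n+1}\le s_{n+1}+Cs_n^2$. Hence $s_{n+1}\le Cs_n^2\le s_n/2$ for large $n$. As $s_n=\max\{\|x_n\|,s_{n+1}\}$, it follows that $s_n=\|x_n\|$, and so $\|x_{n+1}\|\le C\|x_n\|^2$.
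\end{proof}

It is asked in \cite{source} whether the $C^3$ hypothesis is needed. It can be weakened, at the price of two standard facts \cite[Chapter 3]{evans-gariepy} about a locally Lipschitz map $G$ on an open subset of $\R^m$. By Rademacher's theorem, $G$ is differentiable almost everywhere. By the area formula, if $G$ takes values in $\R^m$ and $S$ is a measurable subset of its domain, then
\[
\int_S|\det DG|\,dx=\int_{\R^m}\#\big(S\cap G^{-1}(y)\big)\,dy .
\]

\begin{proposition}\label{PropLipschitz}
Theorem \ref{TheoremMain} holds for every $C^2$ function $f$ with locally Lipschitz Hessian.
\end{proposition}

\begin{proof}
The maps $A_t$, $b_r$ and $R=|A_{\delta_0}|^{-1}$ are now locally Lipschitz on their domains. This is enough for \eqref{EqTaylor}, and for the continuity of $F$ near $p$. As $x,y\to p$,
\begin{align*}
F(x)-F(y)&=x-y-R(x)\big(g(x)-g(y)\big)-\big(R(x)-R(y)\big)g(y)\\
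&=L(x-y)+o(\|x-y\|).
\end{align*}
By \eqref{EqKey}, $q(Lv)\le2q(v)-c\|v\|^2$ for some $c>0$. So \eqref{EqDoubling} holds on a small ball, and Lemma \ref{LemmaTrapped} follows as before.

In Lemma \ref{LemmaPreimage}, choose a null Borel set outside which $\nabla^2f$ is differentiable, remove it from every $U_r$, and add it to $Z$. At the remaining points $A_t$ and $b_r$ are differentiable, and the sets $V_{r,t}$ and $Z_{r,t}$ are Borel. The proof is then unchanged up to the use of the inverse function theorem. There we may assume that $N$ is Borel, and we apply the area formula to $G_{r,t}$ and $S=\{x\in V_{r,t}:\ G_{r,t}(x)\in N\}$. Its right side is $0$ and its integrand on the left is positive, so $S$ is null. The rest of the proof of Theorem \ref{TheoremMain} is the same.
\end{proof}

\begin{remark}\label{RemarkSharp}
The set $E$ cannot always be taken empty. We borrow the function used for gradient descent in \cite[Remark 6]{musat-boumal}. Let $f(u,v)$ be smooth on $\R^2$, equal to $(u^2-v^2)/2$ on the unit disc and to $(u^2+v^2)/2$ outside the disc of radius $2$. If $\delta_0=0$, then $F$ sends every point with $u^2+v^2>4$ to the saddle point at the origin.
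\end{remark}

\subsection{Conclusions and open questions}
Two computations account for the avoidance of saddle points by New Q-Newton's method. The local one is identity \eqref{EqKey}. The global one is that, once the signs are frozen, the Jacobian determinant of the iteration is a rational function of the hyperparameter with limit $1$.

{\bf Open questions:} Two questions of \cite{source} are not settled here. One is whether $C^2$ regularity suffices for avoidance of saddle points; Proposition \ref{PropLipschitz} stops short of this. The other is whether degenerate critical points with a negative Hessian eigenvalue are also avoided. Our argument does not apply to them, since Lemma \ref{LemmaTaylor} and the positivity in \eqref{EqKey} both require $H$ to be invertible.

\end{document}
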